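# Sharp Asymptotic Regret and a Rank-One Dichotomy for Structured Location Families in Geometrically Decaying Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what prior knowledge of a population's response is worth when the data distribution follows the decision with a geometric lag. The data come from a nonlinear location family, and the risk is smooth and strongly convex with an interior minimizer. The decision-maker observes the data, knows the loss and the decay rate, and knows that the Jacobian of the mean response lies in a given compact convex set with more than one point. For every such set, the difficulty of the problem is governed by the linear subspace parallel to it. First, the minimax regret over a long horizon $T$ has order $\chi\sqrt T$, where $\chi$ is the cost of recovering $A^\top v$ from noisy products $Au$ on that subspace. When the response and the risk have Lipschitz second derivatives, we find the exact leading constant, which does not depend on the decay rate. Second, the number of steps needed for mean squared error $\varepsilon$ has only two possible exponents. For responses with a Lipschitz Jacobian, it is $\tilde\Theta(1/\varepsilon)$ if the subspace contains no matrix of rank one, and $\Theta(1/\varepsilon^2)$ otherwise.

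## 1 Introduction

An institution that posts prices or publishes a classifier changes the behavior it later measures. Performative prediction models this by letting the data distribution depend on the decision (Perdomo et al., 2020). To optimize, the institution must learn how the population responds. Experiments are costly, and their effects arrive slowly.

Ray, Drusvyatskiy, Fazel and Ratliff (2022) studied this problem for populations that adjust at a geometric rate, with on-street parking as the main application. They treated two extremes. If the response is a linear shift with a known matrix, a first order method reaches mean squared error $\varepsilon$ in $\tilde O(1/\varepsilon)$ steps. With no model of the response, a zeroth order method takes $\tilde O(d^2/\varepsilon^2)$ steps in dimension $d$. They closed by asking whether additional structure in the distribution map can improve the sample complexity.

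Most applications lie between the extremes. A city does not know its demand curves, but it may know that distant blocks do not interact. It may also know that blocks are substitutes, that cross-price effects are symmetric, or that displaced drivers park elsewhere. Each statement places the matrix of price sensitivities in a convex set and leaves the demand curves nonparametric.

We ask which knowledge of this kind helps, and by how much. The starting point is that the gradient of the risk involves a product $J^\top v$ with the *transpose* of the sensitivity matrix $J$, while an experiment reveals only a product $Ju$. Structure reduces regret to the extent that it turns one kind of product into the other.

### 1.1 Contributions

Our results concern nonlinear location families with observed data, a known Lipschitz loss, and a smooth, strongly convex risk with an interior minimizer. The Jacobian lies in a known compact convex set with parallel subspace $\mathcal A\ne\{0\}$, and $\tau$ denotes the mixing time. Dependence on dimension is stated with the regularity constants and the total noise variance held fixed.

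- **An invariant for regret** (Theorems 1 and 2). We define a number $\chi=\chi(\mathcal A)\in[d^{-1/2},d]$. An epoch-based algorithm has regret $O(\chi\sqrt T+(1+\chi^2)\tau\log^2(2\tau T))$ at every horizon, with no other dependence on dimension. For every $\mathcal A$, the leading term is optimal.
- **The exact constant** (Theorem 2). With Lipschitz second derivatives, the minimax regret is $(1+o(1))\,\sigma L\chi^\star\sqrt T$. Here $\sigma^2$ bounds the noise variance, $L$ is the Lipschitz constant of the loss in the data, and $\chi^\star$ is $\chi$ computed in the least favorable Hessian metric.
- **A dichotomy for sample complexity** (Theorem 3). Suppose the response has Lipschitz derivatives up to order $s$. As $\varepsilon\to0$, the sample complexity is $\tilde\Theta(1/\varepsilon)$ if $\mathcal A$ contains no rank-one matrix, and $\Theta(\varepsilon^{-1-1/s})$ otherwise. For $s=1$, the two exponents of Ray et al. are therefore the only ones that occur.

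The main technical step is a duality under which one semidefinite program yields both the best experiment and the least favorable population. An integration by parts then carries the experiment from linear to nonlinear responses without losing a factor of dimension.

### 1.2 Related work

**Performative prediction.** Brown et al. (2022) introduced stateful environments and studied stable points. Methods for optimal points often use a parametric model (Miller et al., 2021; Izzo et al., 2022). Methods without a response model pay for the ambient dimension (Liu et al., 2024; Du et al., 2026), or for a zooming dimension (Jagadeesan et al., 2022). We know of no earlier characterization that covers all convex constraints on the Jacobian. Our feedback is that of the first order setting of Ray et al. Their zeroth order result uses only loss values, and it allows more general distribution maps and boundary optima.

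**Zeroth order optimization.** Without structure or memory, the optimal sample complexity from noisy values is $\Theta(d^2\varepsilon^{-1-1/s})$ (Shamir, 2013; Akhavan et al., 2024; Zhang et al., 2026). Akhavan and Tsybakov (2025) treat additive objectives. With observed data, Theorem 1 replaces $d$ by $\chi$, and Theorem 3 says when the exponent improves. One of our lower bounds uses the radial cutoff construction of Zhang et al.

**Pricing and experimental design.** Keskin and Zeevi (2014) proved $\sqrt T$ lower bounds for linear demand using the van Trees inequality (Gill and Levit, 1995). Our lower bound refines this approach. Mueller et al. (2019) exploit low-rank demand. Duality for optimal designs goes back to Elfving (1952), and Wagenmaker et al. (2021) use design problems to characterize parametric decision-making.

**Transposes and rank-one matrices.** Boullé et al. (2024) study operator recovery without adjoint queries. Equilibrium propagation uses symmetry to obtain a gradient from one perturbation (Scellier and Bengio, 2017), which is the simplest case of the schemes below. It is classical that maps are smooth when their Jacobians lie in a subspace without rank-one matrices (see Müller, 1999). We show that this condition decides the statistical rate.

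## 2 Preliminaries

Norms are Euclidean or operator norms, $\mathbb B$ is the unit ball, and $\|x\|_\Lambda^2=x^\top\Lambda x$. The decision set $\mathcal X\subset\mathbb R^d$ is closed and convex, with $2r\mathbb B\subseteq\mathcal X\subseteq R\mathbb B$. Let $\mathcal X_r=\{x:x+r\mathbb B\subseteq\mathcal X\}$. The goal is to minimize
$$\mathcal L(x)=\mathbb E_{z\sim\mathcal D(x)}\,\ell(x,z),\qquad z\in\mathbb R^m.$$

At step $t$ the decision-maker deploys $x_t\in\mathcal X$. The environment moves to
$$p_t=\lambda p_{t-1}+(1-\lambda)\mathcal D(x_t),$$
and a fresh sample $z_t\sim p_t$ is observed. The rate $\lambda\in[0,1)$ is known, and $\tau=1/(1-\lambda)$. The initial distribution $p_0$ is arbitrary and unknown.

Prior knowledge is a compact convex set $\mathcal K\subset\mathbb R^{m\times d}$ with at least two points, all of norm at most $\gamma$. Put $\mathcal A=\operatorname{span}(\mathcal K-\mathcal K)$. Fix a relative interior point $A_0$ and a radius $\rho\in(0,1]$ such that $A_0+A\in\mathcal K$ whenever $A\in\mathcal A$ and $\|A\|\le\rho$. Fix also an integer $s\ge1$.

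**Assumption 1 (Structured location family).** A draw from $\mathcal D(x)$ is $z=\zeta+q(x)$. The law of $\zeta$ is unknown, does not depend on $x$, and satisfies $\mathbb E\zeta=0$ and $\mathbb E\|\zeta\|^2\le\sigma^2$. The map $q$ is unknown, and its derivatives of orders $1,\dots,s$ are $H$-Lipschitz. Its Jacobian satisfies $J(x)\in\mathcal K$ on $\mathcal X$.

**Assumption 2 (Loss).** The loss is known and $C^1$, with $\|\nabla_z\ell\|\le L$ and $\|\nabla_x\ell\|\le L_0$ on $\mathcal X\times\mathbb R^m$.

**Assumption 3 (Risk).** The risk is $C^2$, with $\alpha I\preceq\nabla^2\mathcal L\preceq GI$, and its minimizer $x^*$ lies in $\mathcal X_r$. If $s\ge2$, its Hessian is also $H$-Lipschitz.

All these constants are positive. To keep the class nondegenerate, we take $\alpha<G$ and $L_0\ge GR+\gamma L$. The symbols $c,C$ denote positive constants depending only on $(\alpha,G,H,L,L_0,\gamma,\sigma,r,R,s)$. In particular, they do not depend on $d,m,\mathcal A,\rho$ or $\lambda$.

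**Definition 1.** The regret of an algorithm is $\mathbb E\sum_{t\le T}(\mathcal L(x_t)-\mathcal L(x^*))$. Its minimax value over instances satisfying Assumptions 1–3 is $\mathfrak R(T)$. The sample complexity $N(\varepsilon)$ is the least number of steps after which some algorithm returns $\hat x\in\mathcal X$ with $\mathbb E\|\hat x-x^*\|^2\le\varepsilon$ on every such instance. Algorithms may be adaptive and randomized.

The chain rule gives
$$\nabla\mathcal L(x)=\mathbb E_{z\sim\mathcal D(x)}\big[\nabla_x\ell(x,z)+J(x)^\top\nabla_z\ell(x,z)\big].\tag{1}$$

To *hold* $x$ with wait $n$ and batch $b$ means to deploy it for $n+b$ steps and keep the last $b$ samples. By *ideal sampling* we mean that the kept samples are independent draws from $\mathcal D(x)$.

**Lemma 1.** Given the past, the kept samples are within total variation distance $\tau e^{-n/\tau}$ of ideal samples.

Indeed, the $j$th sample of the hold is within $\lambda^j$ of $\mathcal D(x)$, and $\sum_{j>n}\lambda^j\le\tau e^{-n/\tau}$. Our upper bounds use no other property of the dynamics.

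## 3 Algorithms & Minimax Analysis

### 3.1 The Cost of Transposition

**Definition 2.** A *scheme* for $v\in\mathbb R^m$ is a finite family of probes $u_j\in\mathbb R^d$ and matrices $M_j\in\mathbb R^{d\times m}$ such that
$$\sum_jM_jAu_j=A^\top v\qquad\text{for all }A\in\mathcal A.\tag{2}$$
Its *cost* is
$$\Big(\sum_j\|u_j\|^2\Big)^{1/2}\,\Big\|\sum_jM_j^\top M_j\Big\|^{1/2}.$$
Let $\chi(\mathcal A,v)$ be the least cost, and let $\chi=\chi(\mathcal A)=\sup_{\|v\|=1}\chi(\mathcal A,v)$.

The first factor measures how far the decision must move, and the second measures how much noise is amplified. Constraint (2) and the two sums in the cost are linear in the second-moment matrix of the vectors $(u_j,\operatorname{vec}M_j)$. An optimal scheme for a given $v$ therefore comes from a semidefinite program.

**Definition 3.** Let $\nu$ be the largest dimension of a subspace $E\subseteq\mathbb R^d$ such that $\{au^\top:u\in E\}\subseteq\mathcal A$ for some unit vector $a$. Thus $\nu=0$ exactly when $\mathcal A$ contains no rank-one matrix.

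**Lemma 2.** Every $v$ has a *normalized optimal scheme*. It consists of $d$ pairs with orthogonal probes and satisfies
$$\sum_j\|u_j\|^2=1,\qquad\sum_jM_j^\top M_j\preceq\chi(\mathcal A,v)^2I.$$
Moreover, $\max\{\nu,d^{-1/2}\}\le\chi\le d$.

**Lemma 3 (Duality).** For every $0<\chi'<\chi(\mathcal A,v)$ there are $B_1,\dots,B_d\in\mathcal A$ and $S\succ0$ such that
$$\operatorname{tr}S=1,\qquad\sum_iB_i^\top S^{-1}B_i\preceq I,\qquad\sum_i\langle v,B_ie_i\rangle\ge\chi'.$$

In the lower bound, $S$ gives the shape of the noise, and the $B_i$ span the unknown sensitivities. Both lemmas are proved in Appendix A.

### 3.2 A Stochastic Gradient Method with Structured Probes

Let $\phi(w)=\cos^2(\pi w/2)$, a density on $[-1,1]$, and let $\psi(w)=-\phi'(w)/\phi(w)=\pi\tan(\pi w/2)$. Put $\kappa=1+\chi^2$.

> **Algorithm 1: Epoch-Based Structured Probing.** Start at $x^{(1)}=0$. In epoch $k=1,2,\dots$, write $x=x^{(k)}$ and set
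> $$n_k=\lceil\tau\log(\tau k^2)\rceil,\qquad\delta_k=r\min\{1,(\kappa/k)^{1/(2s)}\},\qquad b_k=\Big\lceil\frac{\chi^2r^2}{\kappa\delta_k^2}\Big\rceil.$$
> Every hold in the epoch has wait $n_k$.
>
> 1. **Query.** Hold $x$ with batch $b_k+1$. From the first kept sample $z$, form $g_0=\nabla_x\ell(x,z)$ and $v=\nabla_z\ell(x,z)$. Let $\bar z_0$ be the mean of the others.
> 2. **Probe.** Take a normalized optimal scheme for $v$. Draw independent $w_j\sim\phi$ and set $y=\sum_jw_ju_j$. For $i=1,\dots,s$, hold $x+(i\delta_k/s)y$ with batch $b_k$, and let $\bar z_i$ be the sample mean.
> 3. **Update.** Compute
> $$Y=\sum_{i=1}^s(-1)^{i-1}\binom si\frac{\bar z_i-\bar z_0}{i\delta_k/s}-A_0y,\qquad\hat g=g_0+A_0^\top v+\sum_j\psi(w_j)M_jY,$$
> and set $x^{(k+1)}=\operatorname{proj}_{\mathcal X_r}\big(x-\frac2{\alpha(k+1)}\hat g\big)$.

Orthogonality gives $\|y\|\le1$, so every deployment is feasible. The next lemma shows that the estimator depends on the structure only through $\chi$.

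**Lemma 4.** Under Assumptions 1–2 and ideal sampling, given $x^{(k)}=x$,
$$\|\mathbb E\hat g-\nabla\mathcal L(x)\|\le LH\delta_k^s,\qquad\mathbb E\|\hat g\|^2\le C\Big(\kappa+\frac{\chi^2}{b_k\delta_k^2}\Big).$$

**Theorem 1.** Under Assumptions 1–3, Algorithm 1 satisfies $\mathbb E\|x^{(k)}-x^*\|^2\le C\kappa/k$. It reaches mean squared error $\varepsilon\le1$ within
$$C\Big(\frac{\chi^2}{\varepsilon^{1+1/s}}+\frac{\kappa\tau}{\varepsilon}\log\frac{2\kappa\tau}{\varepsilon}\Big)$$
steps. When it is run with $s=1$, which is valid for every smoothness class, its regret at every horizon $T$ is at most
$$C\big(\chi\sqrt T+\kappa\tau\log^2(2\tau T)\big).$$

The proofs are in Appendix B.1.

### 3.3 The Exact Leading Constant

To find the exact constant, we measure probes and errors in the Hessian metric. Define
$$\chi^\star=\sup_{\alpha I\preceq\Lambda\preceq GI}\chi(\mathcal A\Lambda^{-1/2}).$$
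A scheme $(u_j,M_j)$ for $\mathcal A$ corresponds to the scheme $(\Lambda^{1/2}u_j,\Lambda^{-1/2}M_j)$ for $\mathcal A\Lambda^{-1/2}$. Hence $\chi\le\chi^\star\le\sqrt{G/\alpha}\,\chi$.

**Theorem 2 (Main result for regret).** Under Assumptions 1–3, for every $s\ge1$ and every $T$,
$$\mathfrak R(T)\ge\sigma L\chi^\star\sqrt T-C\big(d^2/\rho^2+\tau\big).$$
If $s\ge2$, then, with all other parameters fixed,
$$\lim_{T\to\infty}\frac{\mathfrak R(T)}{\sqrt T}=\sigma L\chi^\star.$$

The constant balances two costs. Probes of total squared length $V$ cost $V/2$ in regret. They leave squared error $(\sigma L\chi^\star)^2/V$, half of which is paid at each later step.

The upper bound (Appendix B.2) uses the horizon. It runs Algorithm 1 as a pilot, performs one optimal experiment, and commits to a Newton step. The lower bound is proved in Appendix C.2. Together, Theorems 1 and 2 give the following.

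**Corollary 1.** Under Assumptions 1–3, $c\chi\sqrt T\le\mathfrak R(T)\le C\chi\sqrt T$ whenever $\chi\sqrt T\ge C(d^2/\rho^2+\kappa\tau\log^2(2\tau T))$.

### 3.4 The Rank-One Dichotomy

If $au^\top\in\mathcal A$, the response can bend freely along $u$, and probes must shrink to control the bias. The next lemma shows that this is the only obstruction to unbiased probing at a fixed radius.

**Lemma 5.** Suppose $\nu=0$. There is a square-integrable kernel $W$ on $r\mathbb B$, whose values are linear maps $\mathbb R^m\to\mathbb R^{m\times d}$, such that
$$Dh(0)=\mathbb E_{y\sim\operatorname{Unif}(r\mathbb B)}[W(y)h(y)]$$
for every $C^1$ map $h:r\mathbb B\to\mathbb R^m$ whose Jacobian $Dh$ takes values in $\mathcal A$.

**Theorem 3 (Main result for sample complexity).** Under Assumptions 1–3, the following hold for all sufficiently small $\varepsilon$.

(a) If $\mathcal A$ contains no rank-one matrix, then
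$$\frac{c\chi^2}{\varepsilon}\le N(\varepsilon)\le\frac{C_{\mathcal A}\,\tau}{\varepsilon}\log\frac{2\tau}{\varepsilon},$$
where $C_{\mathcal A}$ may also depend on $\mathcal A$, $d$ and $m$.

(b) If $\mathcal A$ contains a rank-one matrix, then
$$\frac{c\nu^2}{\varepsilon^{1+1/s}}\le N(\varepsilon)\le\frac{C\chi^2}{\varepsilon^{1+1/s}}.$$

The upper bound in (b) follows from Theorem 1. Lemma 5 and the other bounds are proved in Appendices B.3, C.2 and C.3.

## 4 Examples

In the parking model, $x$ lists prices, $z$ lists occupancies, and $J_{ij}$ is the effect of price $j$ on block $i$. Take $m=d\ge2$, except in row 5, where $d=m+k$.

| | Prior knowledge | Subspace $\mathcal A$ | $\chi$ | $\nu$ |
|---|---|---|---|---|
| 1 | None, or only signs and bounds | all matrices | $d$ | $d$ |
| 2 | Total occupancy is conserved | $\mathbf 1^\top A=0$ | $d$ | $d$ |
| 3 | Known interaction graph | fixed support, fullest row has $k$ entries | $k$ | $k$ |
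| 4 | Symmetric or shift-invariant effects | symmetric, or Toeplitz | $1$ | $1$ |
| 5 | Symmetric price effects, $k$ other controls | $[A_1\ A_2]$ with $A_1=A_1^\top$ | $k+1$ | $k+1$ |
| 6 | One common sensitivity | multiples of $I$ | $d^{-1/2}$ | $0$ |
| 7 | Symmetry and known average own-price effect | symmetric, trace zero | $\le1$ | $0$ |
| 8 | Weak reciprocal effects with one hub | $e_1u^\top+ue_1^\top/d$, $u\perp e_1$ | $\ge(d-1)/2$ | $0$ |

The entries are verified in Appendix A.5.

In rows 1 and 2 we have $\mathcal A\Lambda^{-1/2}=\mathcal A$, so for $s\ge2$ the minimax regret is $(1+o(1))\,\sigma Ld\sqrt T$. Knowing that blocks are substitutes, or that drivers are conserved, does not improve even the leading constant. In rows 1–5 we have $\nu=\chi$, so Theorem 3 is tight in both dimension and accuracy.

Row 7 attains the first order exponent although the responses form an infinite-dimensional family, built from gradients of harmonic functions. Rows 4 and 8 show that regret and sample complexity can rank structures in opposite orders. For large $d$, row 4 has much smaller regret, while row 8 has the better exponent in $\varepsilon$.

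Deciding which case of Theorem 3 applies is NP-hard in general. Given an integer vector $w$, consider the symmetric matrices with constant diagonal and $Aw=0$. This subspace contains a rank-one matrix exactly when some sign vector is orthogonal to $w$, which is the Partition problem.

## 5 Discussion and Future Directions

For convex prior knowledge about the Jacobian of a location family, the long-run regret and the sample complexity exponent depend only on the equality constraints. Several questions remain open. Theorem 3 does not determine the dimension factor when $\nu<\chi$, and we have not optimized the terms involving the mixing time. The analysis also leaves out boundary optima, decision-dependent noise, and nonconvex priors such as an unknown interaction graph.

## A Technical Lemmas

### A.1 Proof of Lemma 2

For an orthogonal matrix $O$, replace a scheme by $u_l'=\sum_jO_{jl}u_j$ and $M_l'=\sum_jO_{jl}M_j$. This preserves (2) and both factors of the cost. By the singular value decomposition, $O$ can be chosen to make the probes orthogonal. Discarding pairs with zero probe leaves at most $d$ pairs and does not raise the cost.

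Rescale so that $\sum\|u_j\|^2=1$, and pad with zero pairs. If no pair remains, take $u_1=e_1$ and all $M_j=0$. Normalized schemes of bounded cost form a compact set, so the minimum is attained. The constraints are closed in $(v,u,M)$, so a minimizer can be chosen measurably in $v$.

The bound $\chi\le d$ is the case $k=d$ of row 3 in Section A.5. Next, let $a$ and $E$ attain $\nu$, and let $f_1,\dots,f_\nu$ be an orthonormal basis of $E$. Apply a scheme for $v=a$ to the matrices $af_i^\top$. Then
$$\nu=\sum_{j,i}\langle f_i,M_ja\rangle\langle f_i,u_j\rangle\le\sum_j\|M_ja\|\,\|u_j\|\le\text{cost}.$$
Finally, choose $A\in\mathcal A$ and a unit vector $v$ with $\|A\|=\|A^\top v\|=1$. Then
$$1\le\sum_j\|M_jA\|_F\|u_j\|\le\|A\|_F\cdot\text{cost}\le\sqrt d\cdot\text{cost}.\qquad\square$$

### A.2 Proof of Lemma 3

The argument follows the pattern of Pietsch's factorization theorem. For a linear map $\Psi:\mathcal A\to\mathbb R^d$, define
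$$\mathcal N(\Psi)=\inf\Big\{\tfrac12\sum_j\|u_j\|^2+\tfrac12\Big\|\sum_jM_j^\top M_j\Big\|\ :\ \Psi(A)=\sum_jM_jAu_j\text{ on }\mathcal A\Big\}.$$
This is finite, as one sees by taking $u_j=e_j$. It is positively homogeneous, and it is subadditive by concatenation of families. Optimizing over the rescalings $(tu_j,M_j/t)$ shows that $\mathcal N(\Psi_v)=\chi(\mathcal A,v)$ for $\Psi_v(A)=A^\top v$.

By Hahn–Banach, some linear functional is dominated by $\mathcal N$ and equals it at $\Psi_v$. Every linear functional has the form $\Psi\mapsto\sum_i\langle e_i,\Psi(B_i)\rangle$ with $B_i\in\mathcal A$. Thus $\sum_i\langle v,B_ie_i\rangle=\chi(\mathcal A,v)$. Moreover, for every finite family $(u_j,M_j)$, the affine function
$$f(S)=\sum_j\Big[\tfrac12\|u_j\|^2+\tfrac12\operatorname{tr}(M_jSM_j^\top)-\sum_i\langle e_i,M_jB_iu_j\rangle\Big]$$
has a nonnegative maximum on the compact convex set $\{S\succeq0:\operatorname{tr}S=1\}$.

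These functions form a convex cone. The minimax theorem gives a single $S_0$ at which all of them are nonnegative. They remain nonnegative at $S_\eta=S_0+\eta I$ for $\eta>0$. Take the single pair $(u,M)$ with $M^\top e_i=S_\eta^{-1}B_iu$. Then $f(S_\eta)\ge0$ reads
$$\sum_iu^\top B_i^\top S_\eta^{-1}B_iu\le\|u\|^2.$$
Divide $S_\eta$ by $1+m\eta$, divide each $B_i$ by $\sqrt{1+m\eta}$, and take $\eta$ small. $\square$

### A.3 Integration by parts

For $w\sim\phi$, direct integration gives $\mathbb E\psi(w)=0$ and $\mathbb E\psi(w)^2=\mathbb E\psi'(w)=\pi^2$. Since $\phi(\pm1)=0$, we also have $\mathbb E[\psi F]=\mathbb EF'$ for every $C^1$ function $F$. Below, the $w_j\sim\phi$ are independent and $\psi_j=\psi(w_j)$. The next proof adapts the Skorokhod isometry.

**Lemma 6.** Suppose $\sum_j\|u_j\|^2=1$ and $\sum_jM_j^\top M_j\preceq\mu^2I$. Let $h:[-1,1]^d\to\mathbb R^m$ be $C^1$, with $\|h\|\le\Gamma$ and $\|\partial_jh\|\le\Gamma\|u_j\|$. Then $Z=\sum_jM_j(\psi_jh-\partial_jh)$ satisfies $\mathbb EZ=0$ and $\mathbb E\|Z\|^2\le200\mu^2\Gamma^2$.

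*Proof.* Write $Z_j$ for the $j$th summand, which has mean zero. For $j\ne l$, two integrations by parts give
$$\mathbb E\langle Z_j,Z_l\rangle=\mathbb E\langle M_j\partial_lh,M_l\partial_jh\rangle.$$
This holds for smooth $h$ and extends by $C^1$ approximation. Therefore
$$\mathbb E\|Z\|^2\le2\sum_{j,l}\mathbb E\|M_j\partial_lh\|^2+2\sum_j\mathbb E\big[\psi_j^2\|M_jh\|^2\big].$$
The first sum is at most $\mu^2\Gamma^2$.

For the second, let $w^j$ be $w$ with its $j$th coordinate resampled. Then $w^j$ has the law of $w$, is independent of $w_j$, and satisfies $\|h(w)-h(w^j)\|\le2\Gamma\|u_j\|$. Hence
$$\mathbb E\big[\psi_j^2\|M_jh\|^2\big]\le\pi^2\big(2\mathbb E\|M_jh\|^2+8\mu^2\Gamma^2\|u_j\|^2\big).$$
These terms sum to at most $10\pi^2\mu^2\Gamma^2$, and $2+20\pi^2<200$. $\square$

### A.4 The epoch recursion

**Lemma 7.** Suppose epoch $k$ consists of at most $s+1$ holds with wait $n_k$, followed by the projected step of Algorithm 1. Suppose that, under ideal sampling and given $x^{(k)}$,
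$$\|\mathbb E\hat g-\nabla\mathcal L(x^{(k)})\|^2\le B/k,\qquad\mathbb E\|\hat g\|^2\le B,$$
where $B\ge1$. Then $\varepsilon_k:=\mathbb E\|x^{(k)}-x^*\|^2\le CB/k$ in the actual environment.

*Proof.* By Lemma 1, epoch $k$ can be coupled with an ideal epoch except with probability $(s+1)/k^2$. Squared distances are at most $4R^2$. Put $\eta_k=2/(\alpha(k+1))$. Nonexpansiveness of the projection, strong convexity and Young's inequality give
$$\varepsilon_{k+1}\le(1-\alpha\eta_k)\varepsilon_k+\frac{\eta_kB}{\alpha k}+\eta_k^2B+\frac{4R^2(s+1)}{k^2}.$$
Thus $k(k+1)\varepsilon_{k+1}\le(k-1)k\,\varepsilon_k+CB$. Sum over $k$. $\square$

### A.5 The entries of the table

Let $\|v\|=1$.

*Rows 1–3.* Let $I_j$ be the allowed support of column $j$, and let $v_{I_j}$ be $v$ with its other entries set to zero. Whenever $v_{I_j}\ne0$, take $u_j=\|v_{I_j}\|e_j$ and $M_j=e_jv_{I_j}^\top/\|v_{I_j}\|$. Then (2) holds, $\sum\|u_j\|^2\le k$, and
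$$\sum_j\|M_j\xi\|^2\le\sum_j\|\xi_{I_j}\|^2\le k\|\xi\|^2.$$
So $\chi\le k$, while the fullest row gives $\nu\ge k$. Row 1 is the case $k=d$. In row 2, any unit vector $a\perp\mathbf 1$ gives $\nu=d$.

*Rows 4, 5 and 7.* In rows 4 and 7 we have $A^\top=PAP$, where $P$ is the identity or the reversal permutation. The pair $(Pv,P)$ has cost one. Both subspaces in row 4 contain $\mathbf 1\mathbf 1^\top$, whereas no symmetric rank-one matrix has trace zero. In row 5, subadditivity over the two column blocks gives $\chi\le1+k$, and $a=e_1$ gives $\nu\ge1+k$.

*Row 6.* Take $u_j=e_j/\sqrt d$ and $M_j=ve_j^\top/\sqrt d$. The cost is $d^{-1/2}$, which matches Lemma 2.

*Row 8.* Every nonzero member has rank two. Apply a scheme for $v=e_1$ to the members with $u=e_i$, $i\ge2$. This gives
$$d-1=\sum_{j}\sum_{i\ge2}\Big(\langle e_i,M_je_1\rangle\langle e_i,u_j\rangle+\tfrac1d\langle e_i,M_je_i\rangle\langle e_1,u_j\rangle\Big)\le2\cdot\text{cost}.\qquad\square$$

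## B Proofs of the Upper Bounds

### B.1 Proofs of Lemma 4 and Theorem 1

*Proof of Lemma 4.* Condition on $(g_0,v)$, which fixes the scheme. Drop the index $k$ and write $t_i=i\delta/s$. Decompose $Y=h(w)+\xi$, where $h(w)$ is obtained by replacing each sample mean by its expectation given $w$. By Assumption 1, the noise $\xi$ is independent of $w$, has mean zero, and satisfies $\mathbb E\|\xi\|^2\le C/(b\delta^2)$.

Define
$$\tilde J(w)=\sum_{i=1}^s(-1)^{i-1}\binom siJ(x+t_iy).$$
The weights sum to one, so $\tilde J-A_0\in\mathcal A$. Also $\|\tilde J-A_0\|\le\Gamma:=2^{s+1}\gamma$. Up to sign, $\tilde J-J(x)$ is an $s$th finite difference of $J$ with increment $\delta y/s$. Hence $\|\tilde J-J(x)\|\le H\delta^s$.

As a function of $y$, the map $h$ vanishes at zero and has Jacobian $\tilde J-A_0$. Therefore $\|h\|\le\Gamma$ and $\partial_jh=(\tilde J-A_0)u_j$. By (2),
$$\sum_jM_j\partial_jh=(\tilde J-A_0)^\top v.$$
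With $Z$ as in Lemma 6 and $\mu=L\chi$, we obtain
$$\hat g=g_0+\tilde J^\top v+Z+\sum_j\psi_jM_j\xi.$$

The last two terms have mean zero, so (1) gives the bias bound. The first two terms are bounded by a constant. Lemma 6 gives $\mathbb E\|Z\|^2\le C\chi^2$. The last term has second moment $\pi^2\sum_j\mathbb E\|M_j\xi\|^2\le C\chi^2/(b\delta^2)$. $\square$

*Proof of Theorem 1.* By Lemma 4 and the choice of $\delta_k$ and $b_k$, Lemma 7 applies with $B=C\kappa$. This proves the first claim. Epoch $k$ lasts $(s+1)(n_k+b_k)+1$ steps, and
$$b_k\le2+(\chi^2/\kappa)(k/\kappa)^{1/s}.$$
Summing over $k\le\lceil C\kappa/\varepsilon\rceil$ proves the second claim.

Now let $s=1$, and let $K\le T$ be the epoch containing step $T$. Since $b_k\ge\chi^2k/\kappa^2$, we have $\chi^2K(K-1)/\kappa^2\le T$. Thus $K\le1+\kappa\sqrt T/\chi$. Because $\nabla\mathcal L(x^*)=0$, each step of epoch $k$ has expected excess risk at most $G(\varepsilon_k+\delta_k^2)\le C\kappa/k$. The regret is therefore at most
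$$C\sum_{k\le K}\frac\kappa k\Big(n_K+1+\frac{\chi^2k}{\kappa^2}\Big)\le C\kappa(n_K+1)\log(eK)+\frac{C\chi^2K}{\kappa}.$$
Substituting the bounds on $K$ completes the proof. $\square$

### B.2 The upper bound in Theorem 2

Let $s\ge2$, let $T$ be large, and put $\mathfrak c=\sigma L\chi^\star$. In this subsection, $O(\cdot)$ and $o(\cdot)$ may depend on all fixed parameters, including $d,\mathcal K$ and $\tau$. They are uniform over instances.

**Phase 1: pilot.** Run Algorithm 1 seven times in succession, with order $1$ and $\lceil T^{0.45}\rceil$ epochs each time. This takes $O(T^{0.9})$ steps and has regret $O(T^{0.45})$. Theorem 1 allows any initial distribution, so each output has mean squared error $O(T^{-0.45})$ conditionally on the earlier runs.

We select an output by the majority rule of Nemirovski and Yudin (1983). Put $\varrho=T^{-0.15}$. Let $x^\circ$ be an output within $2\varrho/3$ of at least four outputs, or the first output if none qualifies.

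Each output is farther than $\varrho/3$ from $x^*$ with conditional probability $O(T^{-0.15})$. If at most three are that far, then $\|x^\circ-x^*\|\le\varrho$. Hence the event $\mathcal G=\{\|x^\circ-x^*\|\le\varrho\}$ satisfies
$$\mathbb P(\mathcal G^c)=O(T^{-0.6}).$$
Since $x^\circ$ is one of seven outputs, we also have $\mathbb E\|x^\circ-x^*\|^2=O(T^{-0.45})$.

Phases 2 and 3 use $O(1)$ holds, each with wait $\lceil\tau\log(\tau T^2)\rceil$. By Lemma 1, we may assume ideal sampling at an additional regret of $O(\log T)$.

**Phase 2: calibration.** Estimate $\nabla^2\mathcal L(x^\circ)$ by second differences of average losses, with spacing $T^{-0.05}$ and $\lceil T^{0.3}\rceil$ samples per point. A loss has variance at most $L^2\sigma^2$, so the squared bias and the variance are both $O(T^{-0.1})$. Project the estimate in Frobenius norm onto $\{\alpha I\preceq\Lambda\preceq GI\}$, and call the result $\hat\Lambda$. Then
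$$\Delta:=\|\hat\Lambda-\nabla^2\mathcal L(x^\circ)\|+\varrho$$
is bounded and satisfies $\mathbb E[\Delta^2\mid x^\circ]=O(T^{-0.1})$.

Next, let $(g_0,v)$ be the average of $(\nabla_x\ell,\nabla_z\ell)$ over $\lceil T^{0.6}\rceil$ samples at $x^\circ$. The regret of this phase is $O(T^{0.3})$.

**Phase 3: the experiment.** Since $\|v\|\le L$, Lemma 2 applied to $\mathcal A\hat\Lambda^{-1/2}$ gives $d$ pairs satisfying (2) and
$$\sum_j\|u_j\|_{\hat\Lambda}^2=1,\qquad\sum_jM_j^\top\hat\Lambda^{-1}M_j\preceq(L\chi^\star)^2I.$$
Let $b=\lceil T^{0.8}\rceil$, and define $\delta$ by $2b\delta^2=\mathfrak c\sqrt T$. Hold each point $x^\circ\pm\delta u_j$ with batch $b$, obtaining means $\bar z_j^\pm$.

The first order terms in the risk cancel within each pair. The regret of this phase is therefore
$$2db\,\mathbb E[\mathcal L(x^\circ)-\mathcal L(x^*)]+b\delta^2\big(1+O(\mathbb E\Delta+\delta)\big)=\big(\tfrac12+o(1)\big)\mathfrak c\sqrt T.$$

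Form the estimate
$$\hat g=g_0+A_0^\top v+\sum_jM_j\Big(\frac{\bar z_j^+-\bar z_j^-}{2\delta}-A_0u_j\Big).$$
Central differences of $q$ have error $O(\delta^2)=O(T^{-0.3})$. By (1) and (2),
$$\hat g=\nabla\mathcal L(x^\circ)+\xi+\beta,$$
where $\mathbb E\|\beta\|^2=O(T^{-0.6})$ and $\xi$ is the sampling noise of this phase. The $d$ difference quotients are conditionally independent, each with covariance $\operatorname{Cov}(\zeta)/(2b\delta^2)$. Thus
$$\mathbb E\big[\|\xi\|_{\hat\Lambda^{-1}}^2\mid\text{Phases 1–2}\big]\le\frac{\mathfrak c^2}{2b\delta^2}=\frac{\mathfrak c}{\sqrt T}.\tag{3}$$

**Phase 4: commitment.** Let $\hat x$ be the projection of $x^\circ-\hat\Lambda^{-1}\hat g$ onto $x^\circ+\varrho\mathbb B$ in the $\hat\Lambda$-norm. Deploy $\hat x$ for all remaining steps.

On this ball, $\|\nabla^2\mathcal L-\hat\Lambda\|=O(\Delta)$. On $\mathcal G$ the ball contains $x^*$, so
$$\|\hat x-x^*\|_{\hat\Lambda}\le\|\xi\|_{\hat\Lambda^{-1}}+O\big(\Delta\|x^\circ-x^*\|+\|\beta\|\big),$$
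$$\mathcal L(\hat x)-\mathcal L(x^*)\le\tfrac12(1+O(\Delta))\,\|\hat x-x^*\|_{\hat\Lambda}^2.$$
The remainder in the first line has mean square $O(T^{-0.55})$. The variable $\Delta$ is bounded, has mean $o(1)$, and is determined before Phase 3. By (3), the regret on $\mathcal G$ is at most $(\frac12+o(1))\mathfrak c\sqrt T$. The complement of $\mathcal G$ contributes $O(T^{0.4})$.

Adding the four phases gives $\mathfrak R(T)\le(1+o(1))\mathfrak c\sqrt T$. $\square$

### B.3 Proof of Lemma 5 and the upper bound in Theorem 3(a)

Call $h$ a *solution* if $Dh\in\mathcal A$ everywhere. Let $P$ be the orthogonal projection onto $\mathcal A^\perp$. Since $\nu=0$, compactness gives $c_{\mathcal A}>0$ such that
$$\|P(a\xi^\top)\|_F\ge c_{\mathcal A}\|a\|\,\|\xi\|$$
for all real $a$ and $\xi$. Splitting into real and imaginary parts extends this to complex $a$. By Plancherel's identity,
$$c_{\mathcal A}\|Df\|_{L^2}\le\|PDf\|_{L^2}\qquad\text{for all }f\in C_c^\infty(\mathbb R^d;\mathbb R^m).$$

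Let $h$ be a smooth solution, and take $f=\omega h$ for a smooth cutoff $\omega$. Then $PDf=P(h\nabla\omega^\top)$. So the $L^2$ norm of $Dh$ on a ball is at most a constant times that of $h$ on any larger concentric ball. Partial derivatives of smooth solutions are again solutions. Iterating over finitely many nested balls and applying the Sobolev embedding theorem gives
$$\|Dh(0)\|_F\le C_{\mathcal A}\|h\|_{L^2(r\mathbb B/2)}.$$

Mollifications of a $C^1$ solution on $r\mathbb B$ are solutions on $r\mathbb B/2$ and converge there in $C^1$. The estimate therefore holds for $C^1$ solutions. Each entry of $Dh(0)$ is thus an $L^2$-bounded linear functional on the space of solutions. The Riesz representation theorem provides $W$, which proves Lemma 5.

For the theorem, modify each epoch of Algorithm 1 as follows. Hold $x$ to obtain two samples $z$ and $z'$, and form $(g_0,v)$ from $z$. Draw $y$ uniformly from $r\mathbb B$, and hold $x+y$ to obtain a sample $z''$. Set
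$$\hat J=A_0+W(y)(z''-z'-A_0y),\qquad\hat g=g_0+\hat J^\top v.$$

The map $y\mapsto q(x+y)-q(x)-A_0y$ is a solution. Under ideal sampling, $\hat J$ therefore has mean $J(x)$, and it is independent of $(g_0,v)$. Moreover,
$$\mathbb E\|\hat J-A_0\|^2\le(4\gamma^2r^2+2\sigma^2)\,\mathbb E\|W(y)\|^2.$$
So $\hat g$ is unbiased, and Lemma 7 applies with $B=C_{\mathcal A}$. It suffices to run $\lceil C_{\mathcal A}/\varepsilon\rceil$ epochs, the $k$th of which lasts $2n_k+3$ steps. $\square$

## C Proofs of the Lower Bounds

### C.1 A van Trees inequality with data-dependent directions

Consider instances with a common loss and
$$q_\vartheta(x)=A_0x+\Phi(x)\vartheta,\qquad\zeta\sim\mathcal N(0,\Sigma),\qquad p_0=\mathcal D_\vartheta(0),$$
where $\Phi$ is bounded on $\mathcal X$ and $\Sigma\succ0$. Under the prior, the variables $\vartheta_l/\varsigma$ are independent with density $\phi$, for a scale $\varsigma>0$. Expectations below include the prior.

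Put $x_0=0$. We can generate $z_t$ by drawing an independent index $\iota_t$ with
$$\mathbb P(\iota_t=0)=\lambda^t,\qquad\mathbb P(\iota_t=j)=(1-\lambda)\lambda^{t-j}\quad(1\le j\le t),$$
and then sampling from $\mathcal D_\vartheta(\tilde x_t)$, where $\tilde x_t=x_{\iota_t}$. Let $\mathcal Y$ consist of the algorithm's random seed and all pairs $(\iota_t,z_t)$ with $t\le T$.

**Lemma 8.** Let $\xi_1,\dots,\xi_k$ be $\mathcal Y$-measurable vectors in parameter space, with $\sum_i\xi_{il}^2\le\beta_l$ for constants $\beta_l$. Let $Q$ be a fixed matrix with $k$ rows, and let $\hat w$ be bounded and $\mathcal Y$-measurable. Then
$$\Big(\mathbb E\sum_i(Q\xi_i)_i\Big)^2\le\mathbb E\|\hat w-Q\vartheta\|^2\cdot\Big(\mathbb E\sum_{t,i}\|\Phi(\tilde x_t)\xi_i\|_{\Sigma^{-1}}^2+\frac{\pi^2}{\varsigma^2}\sum_l\beta_l\Big).$$

*Proof.* Given $\mathcal Y$, the posterior density is
$$f(\vartheta)\propto\prod_l\phi(\vartheta_l/\varsigma)\,\exp\Big(-\tfrac12\sum_t\|z_t-q_\vartheta(\tilde x_t)\|^2_{\Sigma^{-1}}\Big).$$
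Extended by zero, it is compactly supported and has a Lipschitz gradient. Let $U_i=\partial_{\xi_i}\log f$. Integration by parts gives
$$\mathbb E[(\hat w-Q\vartheta)_iU_i\mid\mathcal Y]=(Q\xi_i)_i.$$
Since $\int\partial_{\xi_i}^2f=0$, we also have
$$\mathbb E[U_i^2\mid\mathcal Y]=\mathbb E[-\partial_{\xi_i}^2\log f\mid\mathcal Y]=\sum_t\|\Phi(\tilde x_t)\xi_i\|^2_{\Sigma^{-1}}+\varsigma^{-2}\sum_l\xi_{il}^2\,\mathbb E[\psi'(\vartheta_l/\varsigma)\mid\mathcal Y].$$
Sum over $i$ and take expectations, using $\psi'>0$ and $\mathbb E\psi'=\pi^2$. The Cauchy–Schwarz inequality completes the proof. $\square$

### C.2 The lower bounds in Theorems 2 and 3(a)

Fix $0<\chi'<L\chi^\star$. Choose $\Lambda$ with $\alpha I\preceq\Lambda\preceq GI$ and $v$ with $\|v\|=L$ such that $\chi(\mathcal A\Lambda^{-1/2},v)>\chi'$. Lemma 3 gives $B_i\in\mathcal A$ and $S\succ0$ of trace one with
$$\sum_iB_i^\top S^{-1}B_i\preceq\Lambda,\qquad\sum_i\langle v,B_i\Lambda^{-1/2}e_i\rangle\ge\chi'.\tag{4}$$

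**The instances.** Let $\vartheta=(\theta,\mu)\in\mathbb R^{d+m}$ and $B_\theta=\sum_i\theta_iB_i$. Set
$$q_\vartheta(x)=(A_0+B_\theta)x+\mu,\qquad\Sigma=\sigma^2S,\qquad\ell(x,z)=\tfrac12\|x\|_\Lambda^2+\langle v,z-A_0x\rangle.$$
Then $x^*=-\Lambda^{-1}B_\theta^\top v$, and the excess risk is $\frac12\|x-x^*\|_\Lambda^2$.

Since $S\preceq I$, (4) gives $\|B_\theta\|\le\sqrt G\|\theta\|$. Take $\varsigma=\min\{\rho,\alpha r/L\}/\sqrt{dG}$. Then $A_0+B_\theta\in\mathcal K$ and $\|x^*\|\le r$ on the support of the prior. Assumptions 1–3 hold for every $s$.

**Estimation error.** Put
$$\bar x=\frac1T\sum_t\tilde x_t,\qquad V=\mathbb E\sum_t\|\tilde x_t-\bar x\|_\Lambda^2.$$
Apply Lemma 8 with $Q\vartheta=\Lambda^{1/2}x^*$ and $\xi_i=(e_i,-B_i\bar x)$. These directions change the slope of the response while fixing its value at $\bar x$. By (4):

- $\sum_i(Q\xi_i)_i\le-\chi'$.
- $\Phi(x)\xi_i=B_i(x-\bar x)$, so the first information term is at most $V/\sigma^2$.
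- $\sum_i(B_i\bar x)_l^2\le S_{ll}GR^2$, so we may take $\sum_l\beta_l=d+GR^2$.

Let $V_0=\pi^2\sigma^2\varsigma^{-2}(d+GR^2)\le Cd^2/\rho^2$. For every $\mathcal Y$-measurable $\hat x\in\mathcal X$, we obtain
$$\mathbb E\|\hat x-x^*\|_\Lambda^2\ge\frac{(\sigma\chi')^2}{V+V_0}.\tag{5}$$

**Regret.** Use (5) with $\hat x=\bar x$. Then
$$\mathbb E\sum_t\|\tilde x_t-x^*\|_\Lambda^2=V+T\,\mathbb E\|\bar x-x^*\|_\Lambda^2\ge V+\frac{T(\sigma\chi')^2}{V+V_0}\ge2\sigma\chi'\sqrt T-V_0.$$
The index $\iota_t$ is independent of $(\vartheta,x_1,\dots,x_t)$. Also, $\sum_t\mathbb P(\iota_t=j)$ is at most $1$ for $j\ge1$ and at most $\tau$ for $j=0$. Therefore
$$\mathbb E\sum_t\|\tilde x_t-x^*\|_\Lambda^2\le\mathbb E\sum_t\|x_t-x^*\|_\Lambda^2+\tau Gr^2.$$
The sum on the right is twice the regret averaged over the prior. Letting $\chi'\uparrow L\chi^\star$ proves the lower bound in Theorem 2.

**Sample complexity.** We always have $V\le GR^2T$. By (5), accuracy $\varepsilon$ requires
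$$G\varepsilon\ge\frac{(\sigma L\chi)^2}{GR^2T+V_0}.$$
For small $\varepsilon$, this forces $T\ge c\chi^2/\varepsilon$. $\square$

### C.3 The lower bound in Theorem 3(b)

Let $a$ and $E$ attain $\nu$, and let the columns of $F\in\mathbb R^{d\times\nu}$ be an orthonormal basis of $E$. Fix a smooth $\omega:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. Following Zhang et al. (2026), define
$$g_\vartheta(y)=\langle\vartheta,y\rangle\,\omega(\|y\|^2/\delta^2),\qquad\vartheta,y\in\mathbb R^\nu.$$
The chain rule gives $\|D^jg_\vartheta\|\le C_j\|\vartheta\|\delta^{1-j}$, with $C_j$ independent of dimension. Put $\bar\alpha=(\alpha+G)/2$ and set
$$q_\vartheta(x)=A_0x+a\,g_\vartheta(F^\top x),\qquad\Sigma=\tfrac{\sigma^2}2\big(aa^\top+I/m\big),\qquad\ell(x,z)=\tfrac{\bar\alpha}2\|x\|^2+L\langle a,z-A_0x\rangle.$$

Take $\delta\le\rho$ and $\varsigma=c_0\delta^s/\sqrt\nu$, so that $\|\vartheta\|\le c_0\delta^s$. For a sufficiently small constant $c_0$, the following hold.

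- The matrix $J(x)-A_0$ has the form $au^\top$ with $u\in E$ and $\|u\|\le\rho$. Hence $J(x)\in\mathcal K$.
- The derivatives of $g_\vartheta$ of orders $2,\dots,s+1$ have norm at most $C_jc_0$. Hence the smoothness and curvature conditions hold.
- The point $-(L/\bar\alpha)F\vartheta$ has norm at most $\min\{r,\delta/4\}$. The cutoff equals one near it, so it is stationary and equals $x^*$.

Apply Lemma 8 with $\xi_i=e_i$, $Q=-(L/\bar\alpha)I$ and $\hat w=F^\top\hat x$. For every $x$ we have $\sum_i\|\Phi(x)e_i\|_{\Sigma^{-1}}^2\le2\delta^2/\sigma^2$. Therefore
$$\mathbb E\|\hat x-x^*\|^2\ge\frac{(L/\bar\alpha)^2\nu^2}{2T\delta^2/\sigma^2+\pi^2\nu^2/(c_0^2\delta^{2s})}.$$

For $T\ge\nu^2\rho^{-2s-2}$, choose $\delta=(\nu^2/T)^{1/(2s+2)}$. The right side is then at least $c(\nu^2/T)^{s/(s+1)}$. The minimax error is nonincreasing in $T$, so $N(\varepsilon)\ge c\nu^2\varepsilon^{-1-1/s}$ for all sufficiently small $\varepsilon$. $\square$
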